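# The price of confidence level one in stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the oracle calls needed to solve a convex stochastic program when the confidence level is raised to one. The cost is Lipschitz continuous in an $m$-dimensional random parameter, so that a sure evaluation of the objective at one point takes of order $\epsilon^{-m}$ calls. We prove that a sure minimization within a fixed budget takes of order $\epsilon^{-(m+1)}$ calls, the price of an integral with one more variable. If only the expected number of calls is charged, the exact order drops to $\epsilon^{-m}+\epsilon^{-2}$, although the answer is still never wrong. For the expected number of calls we obtain the complexity at every high confidence level, up to a logarithmic factor. We also give the exact fixed-budget orders for jointly convex and for strongly convex costs.

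**Keywords:** Stochastic programming, Confidence level, Stratified sampling, Lower complexity bound.

## 1 Introduction

Two difficulties meet in a convex stochastic program: the objective is nonsmooth, and its values are integrals. Nesterov and Vial [13] observed that a single value may require of order $\epsilon^{-m}$ scenarios, where $m$ is the dimension of the random parameter. They avoided this expense by accepting solutions that fail with a small probability $1-\beta$. Their complexity bounds, like the later ones, become infinite at $\beta=1$.

This leaves open what a sure solution costs. One expects to pay for at least one integration and one deterministic minimization. The obvious method, which integrates at every iteration, pays the product of the two. Is the true price the sum, the product, or something in between?

Let $\xi$ be uniformly distributed on $\Xi=[0,1]^m$. We consider the problem

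$$\phi^*=\min_x\{\phi(x)\equiv E_\xi(f(x,\xi)):\ x\in Q\},\tag{1}$$

with a solution $x^*$, under three assumptions.

1. The set $Q\subset \mathbb R^n$ is closed and convex, and lies within Euclidean distance $R$ of a given point $x_0\in Q$.
2. The function $f(\cdot,\xi)$ is convex. A call of the oracle at any chosen $(x,\xi)\in Q\times\Xi$ returns $f(x,\xi)$ and a subgradient in $x$ of norm at most $L$.
3. $|f(x,\xi)-f(x,\xi')|\le\Lambda\|\xi-\xi'\|_\infty$ for all $x\in Q$ and $\xi,\xi'\in\Xi$.

Following [13], a random point $\tilde x\in Q$ is an $(\epsilon,\beta)$-solution if $\mathrm{Prob}(\phi(\tilde x)-\phi^*\ge\epsilon)\le1-\beta$. The work spent on it can be measured in two ways.

**Definition 1** *The* fixed-budget complexity *$N_{\rm fix}(\epsilon,\beta)$ is the least $N$ such that, for every $n$ and $Q$, some randomized method finds an $(\epsilon,\beta)$-solution to every problem (1) with at most $N$ calls in each run. The* complexity with random stopping *$N_{\rm av}(\epsilon,\beta)$ is defined likewise, with $N$ bounding the expected number of calls on each problem.*

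Put

$$A=\frac{LR}{\epsilon},\qquad B=\frac{\Lambda}{\epsilon},\qquad \ell=\ln\frac1{1-\beta},\qquad I(\ell)=\min\left\{B^m,\ (B^2\ell)^{\frac m{m+2}}\right\},$$

where $\ell=\infty$ for $\beta=1$. The signs $\lesssim$, $\gtrsim$, $\asymp$ hide factors that depend only on $m$. We suppose that $\beta\ge7/8$ and that $A$ and $B$ exceed a constant depending on $m$.

A minimization without uncertainty costs of order $A^2$ calls, and one value of $\phi$ costs of order $I(\ell)$. Our main result is

$$N_{\rm fix}(\epsilon,1)\asymp A^2+AB^m,\qquad N_{\rm av}(\epsilon,1)\asymp A^2+B^m.\tag{2}$$

Thus every deterministic method must do the work of order $A$ full integrations, however it refines its grids or reuses its cuts. A randomized method gives an equally certain answer with, on average, the work of a bounded number of integrations. We also show that a fixed budget of order $A^2$ already gives any confidence level with $\ell\le A^{2+2/m}/B^2$.

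Let us recall what is known. The stochastic subgradient method needs $O(A^2\ell)$ calls [2, 11]. The order $I(\ell)$ for integration is due to Bakhvalov [1] and, as a function of the confidence level, to Kunsch and Rudolf [7]. The hardness results for two-stage programs in [4] concern growing $m$. At $\beta=1$, the classical estimates leave the gap between $A^2+B^m$ and $A^2B^m$. Minimization with gradient oracles whose price grows with their accuracy is studied in [14]; under Assumption 3, however, neighboring scenarios need not have close subgradients.

The closest work is that of Woodworth and Srebro [19]. They prove that deterministic methods need of order $AM$ calls for an average of $M$ unrelated convex functions. We borrow their chain of hidden directions and their division of time into rounds. Their functions differ from each other by order $LR$, so only about $(\Lambda/LR)^m$ of them fit into $\Xi$ under Assumption 3. Our main step is to keep the problem equally hard when all the functions lie within $O(\epsilon)$ of one known function. The upper bounds build on progressive hedging [15], on dual coordinate methods [8, 16], and on statistical bounds for the optimal value [3, 10].

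We use one lower bound without proof [12, 20]. In high dimension, a randomized method that finds an $\epsilon$-solution with probability at least $1/2$ needs $\gtrsim A^2$ calls, even if $f$ does not depend on $\xi$. Interrupting a method after four times its expected number of calls, we deduce

$$N_{\rm fix}(\epsilon,\beta)\ge N_{\rm av}(\epsilon,\beta)\gtrsim A^2.\tag{3}$$

Section 2 deals with a fixed budget and Section 3 with random stopping. Section 4 treats jointly convex and strongly convex costs. The last section compares the estimates and states what remains open.

## 2 Minimization with a fixed budget

### 2.1 Cost evaluation

The *grid of order $q$* divides $\Xi$ into $M=q^m$ closed cubes $C_1,\dots,C_M$ of side $1/q$, called cells. Let $\phi_i(x)$ be the mean of $f(x,\cdot)$ on $C_i$, so that $\phi=\frac1M\sum_i\phi_i$.

A *stratified sample* $S$ consists of independent points $\xi_i$, uniform in $C_i$. It defines $\phi_S(x)=\frac1M\sum_i f(x,\xi_i)$. Each term ranges over an interval of length at most $\Lambda/q$. For fixed $x$, the variance bound and Hoeffding's inequality [5] give

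$$E|\phi_S(x)-\phi(x)|\le\frac{\Lambda}{q^{(m+2)/2}},\qquad \mathrm{Prob}\big(\pm(\phi_S(x)-\phi(x))\ge t\big)\le e^{-2t^2q^{m+2}/\Lambda^2}.\tag{4}$$

The error never exceeds $\Lambda/q$. Hence $\lesssim I(\ell)$ calls evaluate $\phi(x)$ with accuracy $\epsilon$ and confidence $\beta$.

### 2.2 A learning process with one multiplier per cell

As in progressive hedging, we attach to each cell a multiplier that drives its decisions towards the common average. Solving the subproblems separately by subgradient steps, as in [9], would cost of order $A^2$ calls per cell. We therefore let all cells share one iterate.

Put $\sigma=L/R$ and

$$\psi(e)=\max_{\|u\|\le L}\Big\{\langle u,e\rangle-\frac{\|u\|^2}{2\sigma}\Big\}.$$

Then $\psi(0)=0$ and $\psi(e)\ge L\|e\|-LR/2$. The gradient $\nabla\psi(e)$ is the projection of $\sigma e$ onto the ball of radius $L$, so it is $\sigma$-Lipschitz. Fix a grid and a number of passes $K$. Let $N=KM$ and $h=R/(5L\sqrt N)$, and let $\pi_Q$ be the projection onto $Q$.

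> **Stratified learning process** (5)
>
> 0. **Initialization.** Set $z=y_0=x_0$ and $e_1=\dots=e_M=0$.
> 1. **Passes** ($j=1,\dots,K$).
>    - Set $w_i=\nabla\psi(e_i)-\frac1M\sum_{l}\nabla\psi(e_l)$ for all $i$.
>    - For $i=1,\dots,M$: record $z_{ji}=z$, draw $\xi_{ji}$ uniformly in $C_i$, get a subgradient $g_{ji}$ at $(z_{ji},\xi_{ji})$, and set
>    $$d_{ji}=g_{ji}+w_i+\sigma(z_{ji}-y_{j-1}),\qquad z=\pi_Q(z_{ji}-hd_{ji}).$$
>    - Set $y_j=\frac1M\sum_i z_{ji}$ and add $z_{ji}-y_j$ to each $e_i$.
> 2. Return $\bar x=\frac1K\sum_{j=1}^Ky_j$.

**Lemma 1** *Let $\bar x_i=\frac1K\sum_j z_{ji}$. Whatever the points $\xi_{ji}$,*

$$\frac1N\sum_{j,i}\big(f(z_{ji},\xi_{ji})-f(x^*,\xi_{ji})\big)+\frac LM\sum_i\|\bar x_i-\bar x\|\le LR\Big(\frac5{\sqrt N}+\frac1K\Big).$$

**Proof:**
We have $\|d_{ji}\|\le5L$. Expanding $\|z_{ji}-hd_{ji}-x^*\|^2$ and summing over the steps gives the usual estimate

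$$\sum_{j,i}\langle d_{ji},z_{ji}-x^*\rangle\le\frac{R^2}{2h}+\frac{25L^2hN}2=5LR\sqrt N.\tag{6}$$

Consider pass $j$. Let $e_i$ and $e_i^+$ be the values before and after it, and put $U=\sum_i\|z_{ji}-y_j\|^2$. Both $\sum_iw_i$ and $\sum_i(z_{ji}-y_j)$ vanish. Therefore

$$\sum_i\langle w_i,z_{ji}-x^*\rangle=\sum_i\langle\nabla\psi(e_i),z_{ji}-y_j\rangle\ge\sum_i\big(\psi(e_i^+)-\psi(e_i)\big)-\frac\sigma2U,$$

and

$$\begin{aligned}\sum_i\langle z_{ji}-y_{j-1},z_{ji}-x^*\rangle&=U+M\langle y_j-y_{j-1},y_j-x^*\rangle\\&\ge U+\frac M2\big(\|y_j-x^*\|^2-\|y_{j-1}-x^*\|^2\big).\end{aligned}$$

Substitute these inequalities in (6). The final value of $e_i$ is $K(\bar x_i-\bar x)$, so

$$\sum_{j,i}\langle g_{ji},z_{ji}-x^*\rangle+\sum_i\psi\big(K(\bar x_i-\bar x)\big)\le5LR\sqrt N+\frac{MLR}2.$$

It remains to use the subgradient inequality and the lower bound on $\psi$. $\triangle$

**Theorem 1** *We have $N_{\rm fix}(\epsilon,\beta)\lesssim A^2+A\,I(\ell/A)$. In particular, $N_{\rm fix}(\epsilon,1)\lesssim A^2+AB^m$.*

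**Proof:**
The functions $\phi_i$ are convex and $L$-Lipschitz. Thus

$$\frac1K\sum_j\phi_i(z_{ji})\ge\phi_i(\bar x)-L\|\bar x_i-\bar x\|,$$

and Lemma 1 yields

$$\phi(\bar x)-\phi^*\le LR\Big(\frac5{\sqrt N}+\frac1K\Big)+\frac1N\sum_{j,i}\Delta_{ji},\tag{7}$$

where $\Delta_{ji}=\phi_i(z_{ji})-\phi_i(x^*)-f(z_{ji},\xi_{ji})+f(x^*,\xi_{ji})$.

Given the past, $\Delta_{ji}$ has mean zero and ranges over an interval of length at most $2\Lambda/q$. So the last term of (7) never exceeds $2\Lambda/q$. By the martingale form of Hoeffding's inequality, it is at most $(2\Lambda/q)\sqrt{\ell/(2N)}$ with probability at least $\beta$. Choose

$$q=\Big\lceil\min\big\{6B,\ (5B^2\ell/A)^{\frac1{m+2}}\big\}\Big\rceil,\qquad K=\Big\lceil\max\{4A,\ 225A^2/M\}\Big\rceil.$$

Since $N\ge4Aq^m$, the last term of (7) is at most $\epsilon/3$ with probability at least $\beta$. The first term is at most $\epsilon/3+\epsilon/4$. Finally, $N\le225A^2+(4A+1)q^m$. $\triangle$

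### 2.3 A resisting oracle

Let $Q$ be the ball of radius $R$ around $x_0=0$. Fix an integer $K$ with $1\le K\le2^{-m-2}A$, and put

$$H=2^{m+2}\epsilon,\qquad q=\lfloor2^{-m-5}B\rfloor,\qquad M=q^m,$$

$$a=\frac R{\sqrt K},\qquad\tau=\frac a{4K},\qquad b=64K^4M+1.$$

Consider the words of lengths $1,\dots,K$ over an alphabet of $b$ letters. To each word $\omega$ we attach a unit vector $v_\omega$, with two properties.

- The vectors of two words are orthogonal if the words have different lengths, or if they differ only in the last letter.
- For any two distinct words, $|\langle v_\omega,v_{\omega'}\rangle|\le1/(8K)$.

Such vectors exist in dimension $n=O(K^8M\ln b)$, which is polynomial in $A$ and $B$. Indeed, let $d=\lceil256K^3\ln b\rceil$. Attach to each of the fewer than $b^K$ words $\omega$ of length $0,\dots,K-1$ an independent normalized random sign vector $u_\omega\in\mathbb R^d$. By Hoeffding's inequality and the union bound, with positive probability all their pairwise inner products are at most $1/(8K)$ in absolute value. Regard $\mathbb R^n$ as $Kb$ blocks of size $d$. For a word of length $r$ made of $\omega$ and a last letter $s$, take the vector equal to $u_\omega$ in block $(r,s)$ and to zero elsewhere.

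Now let $\omega$ have length $K$, and let $\omega|r$ be its prefix of length $r$. For $J\subset\{1,\dots,K\}$ define

$$s_0^\omega(x)=a,\qquad s_r^\omega(x)=\langle v_{\omega|r},x\rangle,$$

$$t_r^\omega(x)=\max\{0,\ s_{r-1}^\omega(x)-s_r^\omega(x)-\tau\},\qquad\chi_{\omega,J}(x)=\frac Ha\sum_{r\in J}t_r^\omega(x).$$

We call $t_r^\omega$ the $r$-th *link*. The known function mentioned in the introduction is the lowered envelope of all these chains:

$$F(x)=\max\Big\{0,\ \max_{\omega,J}\chi_{\omega,J}(x)-H\Big\}.$$

It carries no information on $\omega$, and $\chi_{\omega,J}\le F+H$ everywhere. The vectors are indexed by prefixes in order that the envelope should not cover the minimizers.

**Lemma 2** *The functions $\chi_{\omega,J}$ and $F$ are convex and $L$-Lipschitz. The point $x^\omega=a\sum_{r=1}^Kv_{\omega|r}$ belongs to $Q$, and $\chi_{\omega,J}(x^\omega)=F(x^\omega)=0$.*

**Proof:**
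Convexity is clear. A subgradient of $\chi_{\omega,J}$ has the form $\frac Ha\sum_r(c_{r+1}-c_r)v_{\omega|r}$ with all $c_r\in[0,1]$. Its norm is at most $H\sqrt K/a=HK/R\le L$.

We have $\|x^\omega\|=R$ and $s_r^\omega(x^\omega)=a$ for all $r$, so $\chi_{\omega,J}(x^\omega)=0$. Let another word $\omega'$ first differ from $\omega$ at position $p$. Then $s_r^{\omega'}(x^\omega)$ equals $a$ for $r<p$, equals $0$ for $r=p$, and is at most $a/(8K)=\tau/2$ in absolute value for $r>p$. Only the $p$-th link of $\omega'$ is positive at $x^\omega$, and it is less than $a$. Hence $\chi_{\omega',J}(x^\omega)\le H$ and $F(x^\omega)=0$. $\triangle$

Let $C_i'$ be the cube concentric with $C_i$ and of half its side. Put $p_i(\xi)=\Lambda\,\mathrm{dist}_\infty(\xi,C_i')$. Since $\Lambda/(4q)\ge2H$,

$$p_i\ge0,\qquad p_i=0\ \text{ on }C_i',\qquad p_i\ge2H\ \text{ outside the interior of }C_i.\tag{8}$$

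Our test problems are indexed by a word $\omega$ of length $K$ and sets $J_1,\dots,J_M$:

$$f(x,\xi)=\max\Big\{F(x),\ \max_i\big(\chi_{\omega,J_i}(x)-p_i(\xi)\big)\Big\}.\tag{9}$$

The oracle returns the subgradient of least norm. Assumptions 1–3 hold, and Lemma 2 gives $\phi^*=\phi(x^\omega)=0$.

**Lemma 3** *Every deterministic method that makes at most $K\lfloor M/2\rfloor$ calls returns, on some problem (9), a point $\hat x$ with $\phi(\hat x)\ge\epsilon$.*

**Proof:**
We may suppose that the whole budget is used. Divide the calls into $K$ rounds of length $\lfloor M/2\rfloor$, and assign each call to one cell containing its scenario.

At the start of round $r$, the prefix $\omega|(r-1)$ and the sets $J_i\cap\{1,\dots,r-1\}$ have been chosen. During the round we answer according to the function $f_r$ obtained from (9) by keeping only the links $1,\dots,r-1$ in the terms $\chi_{\omega,J_i}$. The function $F$ is left unchanged. After the round we make two choices.

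1. We put $r$ in $J_i$ if and only if no call of this round was assigned to $C_i$.
2. We choose the $r$-th letter so that $|s_r^\omega(x)|<\tau/2$ for all points $x$ queried so far. For $r=K$ we require this also at the output $\hat x$, which is by then determined.

The second choice is possible. The $b$ candidate vectors are orthonormal, so each point excludes at most $4R^2/\tau^2=64K^3$ of them, and there are at most $KM$ points.

Let us check that the answers are true for the final function $f$. Take a call $(x,\xi)$ of round $r$, assigned to $C_i$. By (8), near this point the terms of all other cells are smaller than $F$. The set $J_i$ does not contain $r$. For $r'>r$ we have $s_{r'-1}^\omega(x)-s_{r'}^\omega(x)<\tau$, so the $r'$-th link vanishes near $x$. Thus $f=f_r$ in a neighborhood of $(x,\xi)$.

Finally, $f\ge0$ everywhere, and $f(x,\cdot)\ge\chi_{\omega,J_i}(x)$ on $C_i'$, whose volume is $2^{-m}/M$. Each index $r$ belongs to at least half of the sets $J_i$. Therefore

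$$\phi(\hat x)\ge\frac{H}{2^{m+1}a}\sum_{r=1}^Kt_r^\omega(\hat x)\ge\frac H{2^{m+1}a}\big(a-s_K^\omega(\hat x)-K\tau\big)\ge\frac H{2^{m+2}}=\epsilon.$$

$\triangle$

**Theorem 2** *We have $N_{\rm fix}(\epsilon,1)\asymp A^2+AB^m$. Moreover, if $B^m\ge\ln A$ and $\ell/B^m$ exceeds a constant depending on $m$, then*

$$N_{\rm fix}(\epsilon,\beta)\gtrsim A^2+\min\{\ell,\ AB^m\}.$$

**Proof:**
Consider a randomized method with budget $K\lfloor M/2\rfloor$. By Lemma 3, for each outcome of its random choices it fails on one of the $b^K2^{KM}$ problems (9). Hence, on one of these problems, it fails with probability at least $e^{-K(M+\ln b)}$.

For $\beta=1$, take $K=\lfloor2^{-m-2}A\rfloor$ and use (3) and Theorem 1.

Under the hypotheses of the second statement, $M+\ln b\le CB^m$ for a constant $C=C(m)$. Take the largest $K\le2^{-m-2}A$ with $CKB^m<\ell$. The failure probability then exceeds $1-\beta$, and $K\gtrsim\min\{\ell/B^m,A\}$. $\triangle$

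Lemma 3 also covers methods that solve scenario subproblems exactly. Suppose a call returns the minimizer over $Q$ of $f(\cdot,\xi)$ plus a strongly convex quadratic chosen by the method. Treat the corresponding minimizer for $f_r$ as the queried point. Since $f\ge f_r$, with equality at that point, it is the minimizer for $f$ too.

## 3 Minimization with random stopping

The resisting oracle needs to know which cells will be visited. We now visit them at random, and stop only when the result has passed a test.

### 3.1 Improving a lower model

Let $f_1,\dots,f_M$ be convex functions on $Q$ with subgradients bounded by $L$, and let $\bar f$ be their mean. A *model* is a list of affine functions $l_i\le f_i$ with gradients of norm at most $L$. Denote their mean by $\bar l$. Put $\mu=\epsilon/(2R^2)$ and

$$P=\min_{u\in Q}\Big\{\bar f(u)+\frac\mu2\|u-x_0\|^2\Big\},\qquad D=\min_{u\in Q}\Big\{\bar l(u)+\frac\mu2\|u-x_0\|^2\Big\}.$$

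Let $x$ be the minimizer in the definition of $D$, and put $G=\bar f(x)-\bar l(x)$. The quadratic term lies between $0$ and $\epsilon/4$, so

$$0\le P-D\le G,\qquad\bar f(x)\le D+G,\qquad D\le\min_Q\bar f+\frac\epsilon4.\tag{10}$$

The following step and its analysis are those of the block-coordinate Frank–Wolfe method [8]; see also [16]. We include the proof in the form that we need.

> **Model improvement with tolerance $\Gamma$** (11)
>
> 0. Set $\alpha=\min\{1,\mu M\Gamma/(4L^2)\}$ and $T=\lceil8M/\alpha\rceil$.
> 1. Repeat $T$ times. Draw $i$ uniformly, get a subgradient $g$ of $f_i$ at the current $x$, and replace $l_i$ by
> $$(1-\alpha)l_i+\alpha\big(f_i(x)+\langle g,\cdot-x\rangle\big).$$
> 2. Return the model held after $t$ steps, where $t$ is uniform in $\{0,\dots,T-1\}$.

**Lemma 4** *If the initial model satisfies $E(P-D)\le4\Gamma$, then the output of (11) satisfies $E(G)\le\Gamma$. The number of calls is at most $8M+64A^2\epsilon/\Gamma+1$.*

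**Proof:**
One step changes the gradient of $\bar l$ by at most $2L\alpha/M$. By strong convexity, the new value $D^+$ satisfies

$$D^+\ge D+\frac\alpha M\big(f_i(x)-l_i(x)\big)-\frac{2\alpha^2L^2}{\mu M^2}.$$

Taking expectations, we get $E(D_{t+1}-D_t)\ge\frac\alpha M\big(E(G_t)-\Gamma/2\big)$. Since $D_T\le P$, the sum of the left-hand sides is at most $4\Gamma$. Hence

$$\frac1T\sum_{t<T}E(G_t)\le\frac\Gamma2+\frac{4\Gamma M}{\alpha T}\le\Gamma.$$

The count of calls follows from the choice of $T$. $\triangle$

### 3.2 Sure solutions

We refine the grid as the tolerance decreases, and pass the model on from each grid to the next.

**Lemma 5** *We have $N_{\rm av}(\epsilon,1)\lesssim A^2+B^m$.*

**Proof:**
On the grid of order $q$, with cell centers $\zeta_i$, take $f_i=f(\cdot,\zeta_i)-\Lambda/(2q)$. Then

$$\phi-\Lambda/q\le\bar f\le\phi.\tag{12}$$

When $q$ is doubled, each new center is at distance $1/(4q)$ from the center of its parent cell. So the new $f_i$ is at least the function of the parent. Each new cell can therefore inherit the affine function of its parent, and $D$ does not change.

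Let $k$ be the least integer with $2^k\epsilon/8\ge\max\{LR,\Lambda\}$. For $s=0,\dots,k$, put $\Gamma_s=2^{k-s}\epsilon/8$, and let $q_s$ be the least of $1,2,4,\dots$ with $\Lambda/q_s\le\Gamma_s$. Thus $q_0=1$, and one call at $x_0$ gives a model with $P-D\le LR\le\Gamma_0$.

For $s=1,\dots,k$, run (11) with tolerance $\Gamma_s$ on the grid of order $q_s$. By (12), the change of grid raises $P$ by at most $\Gamma_{s-1}$. By induction and Lemma 4, stage $s$ starts with $E(P-D)\le2\Gamma_{s-1}=4\Gamma_s$ and ends with $E(G)\le\Gamma_s$.

After the last stage, compute $G$ with one call per cell. If $G\le\epsilon/4$, return $x$. Otherwise start afresh. By (10) and (12), a returned point always satisfies

$$\phi(x)\le D+G+\frac\epsilon8\le\phi^*+\frac{5\epsilon}8.$$

Since $E(G)\le\epsilon/8$, each trial succeeds with probability at least $1/2$. We have $q_s\le\max\{1,2\Lambda/\Gamma_s\}$. Summing geometric series, we see that a trial takes $\lesssim A^2+B^m+k\lesssim A^2+B^m$ calls. $\triangle$

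### 3.3 Arbitrary confidence levels

**Theorem 3** *We have $N_{\rm av}(\epsilon,1)\asymp A^2+B^m$. If $B\le A$, then for every $\beta\in[7/8,1]$*

$$A^2+I(\ell)\ \lesssim\ N_{\rm av}(\epsilon,\beta)\ \lesssim\ \big(A^2+I(\ell)\big)\ln A.$$

**Proof:**
*Upper bound.* For $\ell\ge B^m$ use Lemma 5. Otherwise, put $\eta=\epsilon/40$ and take the least $q$ with $q^m\ge6400A^2$ and $q^{m+2}\ge1600B^2\ell$. Then $M\lesssim A^2+I(\ell)$. Repeat the following trial independently until it accepts.

1. Draw a stratified sample $S$ and take $f_i=f(\cdot,\xi_i)$. The linearizations at $x_0$ form a model with $P-D\le LR$. Apply (11) with tolerances decreasing by factors of four down to $\eta$. This gives $E(P-D)\le\eta$ in $O(M\ln A+A^2)$ calls.
2. Run the stochastic subgradient method for $\lceil(LR/\eta)^2\rceil$ steps. Its output satisfies $E(\phi(\bar x))-\phi^*\le\eta$ [13, Corollary 1].
3. Draw a new stratified sample $S'$. Accept $\bar x$ if $\phi_{S'}(\bar x)-D\le\epsilon/4$.

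We first show that a trial accepts with probability at least $1/2$. Extend each $f(\cdot,\xi)$ to a convex $L$-Lipschitz function on $\mathbb R^n$, by infimal convolution with $L\|\cdot\|$. For such functions, the subdifferential of the expectation is the expectation of the subdifferential [17, Chapter 7]. So there is a measurable selection $g^*(\xi)\in\partial_xf(x^*,\xi)$ with $\langle E(g^*),u-x^*\rangle\ge0$ on $Q$. As in [3], it follows that

$$P\ge\min_Q\phi_S\ge\phi_S(x^*)-Z,\qquad Z=2R\Big\|\frac1M\sum_ig^*(\xi_i)-E(g^*)\Big\|.$$

By independence, $E(Z)\le2LR/\sqrt M\le\eta$. Now $\phi_{S'}(\bar x)-D$ is at most

$$|\phi_{S'}(\bar x)-\phi(\bar x)|+(\phi(\bar x)-\phi^*)+|\phi^*-\phi_S(x^*)|+Z+(P-D).$$

All five terms are nonnegative and, in view of (4), each has expectation at most $\eta$. Since $5\eta=\epsilon/8$, Markov's inequality proves the claim.

By (10), $D\le\phi_S(x^*)+\epsilon/4$. An accepted point can thus have $\phi(\bar x)-\phi^*\ge\epsilon$ only if

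$$\phi(\bar x)-\phi_{S'}(\bar x)\ge\frac\epsilon4\qquad\text{or}\qquad\phi_S(x^*)-\phi^*\ge\frac\epsilon4.$$

By (4), each event has probability at most $e^{-200\ell}$. The method therefore fails with probability at most $4e^{-200\ell}\le1-\beta$, and makes at most two trials on average.

*Lower bound.* In view of (3), only the term $I(\ell)$ is in question. We adapt the usual argument for integration [1, 7]. Let $\ell'=\min\{\ell,cB^m\}$, and put

$$q=\Big\lceil\Big(\frac{B^2\ell'}{2(m+1)^2}\Big)^{\frac1{m+2}}\Big\rceil,\qquad\rho=\frac{2q(m+1)}B.$$

For $c=c(m)$ small and $B$ large, we have $\ell'\ge\ln8$, $\rho\le1/4$ and $2\ell'\le M\rho^2\le2^{m+3}\ell'$.

Take $Q=[-R,R]$ and, for signs $\theta_i=\pm1$,

$$f(x,\xi)=\frac{\Lambda x}R\sum_i\theta_i\,\mathrm{dist}_\infty(\xi,\mathbb R^m\setminus C_i).$$

Assumption 3 holds. Assumption 2 requires $B\le2qA$. This is true if $B\le A$. It is also true if $\beta=1$, since then $q\gtrsim B$. With $\bar\theta$ the mean of the signs,

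$$\phi(x)=\frac{\Lambda\bar\theta x}{2q(m+1)R}=\frac{\epsilon\bar\theta x}{\rho R}.$$

If $|\bar\theta|\ge\rho$, any point with $\phi(x)-\phi^*<\epsilon$ has the sign opposite to $\bar\theta$.

Draw the signs independently, either all with mean $2\rho$ or all with mean $-2\rho$. By Hoeffding's inequality, $\bar\theta\ge\rho$ in the first case and $\bar\theta\le-\rho$ in the second, except with probability $e^{-M\rho^2/2}\le e^{-\ell'}$. A call reveals at most one sign. So the method yields a sequential test between the two cases, with both error probabilities at most $\delta=2e^{-\ell'}\le1/4$.

By Wald's inequality [18], the expected number of observations of such a test, multiplied by the Kullback–Leibler divergence of one observation, is at least

$$(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac{\ell'}4.$$

The divergence equals $2\rho\ln\frac{1+2\rho}{1-2\rho}\le9\rho^2$. Hence, for some signs, the expected number of calls is at least $\ell'/(36\rho^2)\gtrsim M\gtrsim I(\ell)$. $\triangle$

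## 4 Jointly convex and strongly convex functions

The recourse function of a two-stage linear program with random right-hand side is convex in the pair $(x,\xi)$. Convexity in $\xi$ halves the exponent of integration [6]. We show that it does not reduce the number of integrations.

**Theorem 4** *For the subclass in which $f$ is convex on $Q\times\Xi$,*

$$N_{\rm fix}(\epsilon,1)\asymp A^2+AB^{m/2}.$$

**Proof:**
On an interval of length $1/q$, the error of the midpoint rule for the integral of a convex function is at most $1/(8q^2)$ times the increase of its derivative. For a convex $\Lambda$-Lipschitz function on $[0,1]$, the total error is thus at most $\Lambda/(4q^2)$. Apply this to one coordinate at a time. The mean $\hat\phi$ of $f$ over the cell centers then satisfies

$$0\le\phi-\hat\phi\le\frac{m\Lambda}{4q^2}.$$

Take $q=\lceil\sqrt{mB}\,\rceil$ and $K$ as in Theorem 1, and run (5) with $\xi_{ji}$ equal to the center of $C_i$. By Lemma 1 and convexity, $\hat\phi(\bar x)-\hat\phi(x^*)\le7\epsilon/12$. Hence $\phi(\bar x)-\phi^*<\epsilon$, which proves the upper bound.

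For the lower bound, use the construction of Section 2.3 with $q=\lfloor(B/(2^{m+6}m))^{1/2}\rfloor$ and different functions $p_i$. Put

$$W(\xi)=\frac\Lambda{2qm}\sum_{j=1}^m\sum_{l=1}^{2q}\max\Big\{0,\ \xi^{(j)}-\frac{2l-1}{4q}\Big\}.$$

This function is convex and $\Lambda$-Lipschitz. On $C_i'$ it coincides with an affine function $W_i$, which is also $\Lambda$-Lipschitz. Outside the interior of $C_i$ we have $W-W_i\ge\Lambda/(8mq^2)\ge2H$. So $p_i=W-W_i$ satisfies (8), and the proof of Lemma 3 applies. Adding the known function $W$ to (9) does not affect that proof, and gives

$$\max\Big\{F(x)+W(\xi),\ \max_i\big(\chi_{\omega,J_i}(x)+W_i(\xi)\big)\Big\}.\tag{13}$$

This cost is jointly convex and satisfies Assumptions 1–3. We conclude as in Theorem 2. $\triangle$

The function (13) is a maximum of finitely many affine functions of $(x,\xi)$. It is therefore the recourse function of a linear program with random right-hand side, although one with exponentially many constraints.

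Next, suppose that each $f(\cdot,\xi)$ is strongly convex with constant $\lambda>0$, as in Section 4 of [13]. We no longer prescribe $R$, and we assume that $A_\lambda=L/\sqrt{\lambda\epsilon}$ exceeds a constant depending on $m$.

**Theorem 5** *For this class,*

$$N_{\rm fix}(\epsilon,1)\asymp A_\lambda^2+A_\lambda B^m.$$

**Proof:**
Strong convexity gives $\phi(x_0)-\phi^*\le L^2/(2\lambda)$. We halve the error repeatedly. A point with error at most $2\epsilon'$ lies within $2\sqrt{\epsilon'/\lambda}$ of $x^*$. Apply process (5), with $\beta=1$ and accuracy $\epsilon'$, to the part of $Q$ within this distance of the point. The explicit count in the proof of Theorem 1 holds for all positive $A$ and $B$. For $\epsilon'\le L^2/\lambda$ it gives

$$\lesssim\frac{L^2}{\lambda\epsilon'}+\frac L{\sqrt{\lambda\epsilon'}}\Big(\frac\Lambda{\epsilon'}\Big)^m$$

calls. Summing over $\epsilon'=\dots,4\epsilon,2\epsilon,\epsilon$ proves the upper bound.

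Conversely, take the problems that prove Theorem 2 for accuracy $2\epsilon$, subgradient bound $L/2$ and radius $\sqrt{\epsilon/\lambda}$. Add $\frac\lambda2\|x-x_0\|^2$ to their costs. This known term lies between $0$ and $\epsilon/2$, and its gradient has norm at most $\sqrt{\lambda\epsilon}\le L/2$. An $\epsilon$-solution of the new problem is thus a $2\epsilon$-solution of the old one, for which $A=A_\lambda/4$. $\triangle$

## 5 Conclusion

Table 1 collects the estimates under Assumptions 1–3, in the scale $LR=\Lambda=1$. Entries without qualification are exact orders.

| Confidence, $\ell=\ln\frac1{1-\beta}$ | One value of $\phi$ | Solution, fixed budget | Solution, random stopping |
|---|---|---|---|
| $\ell\le\epsilon^{-2/m}$ | $I(\ell)$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| any $\ell$ | $I(\ell)$ | at most $\epsilon^{-2}+\epsilon^{-1}I(\epsilon\ell)$ | $\epsilon^{-2}+I(\ell)$, up to a factor $\ln\frac1\epsilon$ |
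| $\ell\ge\epsilon^{-(m+1)}$, or $\beta=1$ | $\epsilon^{-m}$ | $\epsilon^{-(m+1)}$ | $\epsilon^{-2}+\epsilon^{-m}$ |

Table 1: Number of oracle calls as a function of the confidence level

The first row shows that, for fixed $m$ and small $\epsilon$, the factor $\ln\frac1{1-\beta}$ in the usual estimates can be removed. The last row shows that certainty within a fixed budget costs one more dimension of integration. By Theorem 5, strong convexity reduces this to half a dimension.

Randomization was introduced in [13] together with a weaker notion of solution. Our results separate the two. For $m\ge2$, randomization saves a factor of order $1/\epsilon$ even when no risk of a wrong answer is accepted.

All the estimates are worst-case in the number $n$ of decision variables, and their constants depend on $m$. For small $n$, cutting plane methods can be cheaper. Two points remain open. We have not determined the fixed-budget complexity between the first and last rows of the table, where Theorems 1–3 leave a polynomial gap for $m\ge2$. Nor do we know whether the logarithmic factor in Theorem 3 is necessary.

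## References

[1] N.S. Bakhvalov. "On the approximate calculation of multiple integrals" (1959). English translation in *Journal of Complexity*, 31 (2015), 502–516.

[2] N. Cesa-Bianchi, A. Conconi and C. Gentile. "On the generalization ability of on-line learning algorithms". *IEEE Transactions on Information Theory*, 50 (2004), 2050–2057.

[3] V. Guigues, A. Juditsky and A. Nemirovski. "Non-asymptotic confidence bounds for the optimal value of a stochastic program". *Optimization Methods and Software*, 32 (2017), 1033–1058.

[4] G.A. Hanasusanto, D. Kuhn and W. Wiesemann. "A comment on 'Computational complexity of stochastic programming problems'". *Mathematical Programming*, 159 (2016), 557–569.

[5] W. Hoeffding. "Probability inequalities for sums of bounded random variables". *Journal of the American Statistical Association*, 58 (1963), 13–30.

[6] C. Katscher, E. Novak and K. Petras. "Quadrature formulas for multivariate convex functions". *Journal of Complexity*, 12 (1996), 5–16.

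[7] R.J. Kunsch and D. Rudolf. "Optimal confidence for Monte Carlo integration of smooth functions". *Advances in Computational Mathematics*, 45 (2019), 3095–3122.

[8] S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. "Block-coordinate Frank–Wolfe optimization for structural SVMs". *International Conference on Machine Learning*, 2013.

[9] G. Lan, S. Lee and Y. Zhou. "Communication-efficient algorithms for decentralized and stochastic optimization". *Mathematical Programming*, 180 (2020), 237–284.

[10] W.-K. Mak, D.P. Morton and R.K. Wood. "Monte Carlo bounding techniques for determining solution quality in stochastic programs". *Operations Research Letters*, 24 (1999), 47–56.

[11] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. "Robust stochastic approximation approach to stochastic programming". *SIAM Journal on Optimization*, 19 (2009), 1574–1609.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

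[13] Yu. Nesterov and J.-Ph. Vial. "Confidence level solutions for stochastic programming". Discussion paper, January 2000. Revised version in *Automatica*, 44 (2008), 1559–1568.

[14] A. Paing and A. Jacot. "Convex optimization is free when accuracy is expensive". arXiv:2609.35418, 2026.

[15] R.T. Rockafellar and R.J.-B. Wets. "Scenarios and policy aggregation in optimization under uncertainty". *Mathematics of Operations Research*, 16 (1991), 119–147.

[16] S. Shalev-Shwartz and T. Zhang. "Stochastic dual coordinate ascent methods for regularized loss minimization". *Journal of Machine Learning Research*, 14 (2013), 567–599.

[17] A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia, 2009.

[18] A. Wald. "Sequential tests of statistical hypotheses". *Annals of Mathematical Statistics*, 16 (1945), 117–186.

[19] B. Woodworth and N. Srebro. "Tight complexity bounds for optimizing composite objectives". *Advances in Neural Information Processing Systems*, 29 (2016). arXiv:1605.08003.

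[20] B. Woodworth and N. Srebro. "Lower bound for randomized first order convex optimization". arXiv:1709.03594, 2017.
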